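# Conservative Offline Evaluation in Episodic MDPs: An Untrusted Model Gives at Most a Quadratic Saving

Claude

*Autonomous unpublished manuscript*

## Abstract

Conservative model-based methods for offline reinforcement learning (RL) aim at a lower bound on return that improves when the model is accurate and stays valid when it is not. We determine, up to logarithmic factors, the largest saving in data that such a method can achieve. We study a fixed Markov policy in episodic MDPs that allow early termination, with data collected by an unknown mechanism. We give one model-free lower confidence bound, computed by a convex program, with the following property on every instance. Whatever an always-valid method certifies from $n$ i.i.d. transitions, even when it is handed the true model, our bound certifies from $\tilde O(n^2)$ transitions. For episodes logged by a Markov behavior policy, $n$ episodes are matched by $\tilde O(Hn^2)$, where $H$ is the horizon. There is no additive loss, no coverage assumption, and no dependence on the number of states. The exponent 2 is optimal: at logarithmic horizon, a correct model gives a nearly quadratic saving over every method that lacks it. For i.i.d. transitions we also show that count-based pessimism, given $\tilde O(n^2\,\mathrm{poly}(H/\varepsilon))$ samples, finds and certifies a policy within $\varepsilon$ of the best bound that any fixed policy admits from $n$ samples.

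## 1 Introduction

In offline RL, a policy has to be judged from logged experience before it is deployed. Most algorithms therefore work with a conservative estimate of its return. Model-free methods obtain one by penalizing state-action pairs that are rare in the data [1, 2, 3]. Model-based methods [4, 5] try to be less conservative, since a learned model also makes predictions where data are scarce.

COMBO, due to Yu et al. [6], mixes the two kinds of backup. A fraction $f$ comes from the data, the rest comes from the model, and a penalty of strength $\beta$ is applied to model rollouts. Its authors argue that a suitable $f$ combines the strengths of both families. The suitable values of $f$ and $\beta$ depend on the model's unknown error, however, and choosing $f$ automatically is left as future work. They also leave unresolved whether their lower bound, or its model-free counterpart, is the tightest possible.

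Both issues lead to one question. *If a lower bound on return must remain valid when the model is wrong, how much can it gain when the model is right?* Guarantees that assume a correct model class [7, 8] do not answer this, because they trust the class.

Our main contribution is an answer for episodic MDPs with early termination and an unknown data-collection mechanism: **the gain is at most quadratic in the sample size on every instance, and nearly quadratic on some.**

The upper bound compares one algorithm with all valid methods, including a method designed for the instance at hand. The algorithm evaluates the policy in the empirical MDP after an adversary has deleted a number of transitions close to the square root of their total. For the converse, we show that a correct model can be verified with far fewer samples than are needed to certify the policy without it. As a consequence, no single lower bound is tightest on all instances, even up to a constant factor in sample size. Finally, for i.i.d. transitions, we extend the comparison to policy optimization, at the price of an additive error.

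## 2 Preliminaries

**Episodic MDPs.** The states form disjoint countable layers $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_H$, and the action set is finite. An unknown initial distribution can be encoded in the first step. At a pair $z=(s,a)$ in layer $h$, the kernel $P_z$ generates a reward $r\in[0,1]$ and a successor $s'\in\mathcal S_{h+1}\cup\{\bot\}$. Here $\bot$ ends the episode and $\mathcal S_{H+1}=\varnothing$. We call the outcome $(0,\bot)$ *halting*. Every such kernel is allowed.

For a Markov policy $\pi$, let $V$ and $Q$ be its value functions, with $V(\bot)=0$. Its return is $J(P,\pi)=V(s_1)$, abbreviated $J$. Logarithms are natural.

**Offline data.** A dataset consists of i.i.d. *records*. We treat two data models together.

- *Transitions.* A record is $(z,r,s')$, with $z\sim d$ and $(r,s')\sim P_z$. The distribution $d$ is arbitrary. An instance is $I=(P,d)$, and we set $k=1$.
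- *Episodes.* A record is an episode of a Markov behavior policy $\pi_\beta$. An instance is $I=(P,\pi_\beta)$, and we set $k=H$.

In both models a record contains at most $k$ transitions.

**Conservative evaluation.** Fix $\pi$. A *certifier* with sample size $n$ is a real-valued, possibly randomized function $T$ of $n$ records such that
$$
\Pr\nolimits_I\big(T>J(P,\pi)\big)\le \tfrac13\qquad\text{for every instance } I. \tag{1}
$$
A certifier may use unlimited computation, train a model on the records, or have a pretrained model built in. In particular, any automatic rule for $f$ and $\beta$ that keeps a COMBO-style estimate valid on all instances is a certifier. A built-in model is *untrusted* because (1) must also hold where that model is wrong.

The tightest lower bound attainable on $I$ from $n$ records is
$$
\ell_n(I,\pi)=\sup\Big\{\ell:\ \Pr\nolimits_I(T\ge \ell)\ge\tfrac23\ \text{ for some certifier } T \text{ with sample size } n\Big\}. \tag{2}
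$$
The certifier in (2) is chosen after $I$. It may therefore contain an exact model of both the dynamics and the data collection. Note that $0\le\ell_n(I,\pi)\le J$.

## 3 Conservative Evaluation by Deleting Transitions

Suppose we have $m$ records. Index their transitions as $(z_i,r_i,s_i')$ for $i=1,\dots,M$, where $M\le km$. Let $N_z$ be the number logged at $z$.

Weights $w\in(0,1]^M$ define a kernel $P^w$. At a pair $z$ with $N_z>0$, it picks one of the transitions logged at $z$ uniformly at random. If it picks $i$, it follows that transition with probability $w_i$ and halts otherwise. At an unseen pair it always halts. Write $J_w=J(P^w,\pi)$. The choice $w=\mathbf 1$ gives the empirical MDP, and lowering $w_i$ partly deletes transition $i$.

> **Algorithm 1: the deletion bound**
>
> **Input:** $m$ records, a Markov policy $\pi$, and $\delta\in(0,1)$.
>
> 1. Set $t=4\log\big(32\log(4km)/\delta\big)$ and $\kappa=t+\sqrt{2kmt}$.
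> 2. Return
> $$L=\min\Big\{J_w:\ w\in(0,1]^M,\ \ \sum_{i}\log(1/w_i)\le\kappa\Big\}. \tag{3}$$

**Computation.** Put $x_i=\log(1/w_i)$. Expanding the return over paths writes $J_w$ as a nonnegative combination of exponentials of linear forms in $x$. Hence (3) minimizes a smooth convex function over the simplex $\{x\ge0:\sum_i x_i\le\kappa\}$. Dynamic programming gives its values and gradients, so standard convex optimization approximates $L$ in polynomial time.

**Choice of the budget.** Take $k=1$ and ignore logarithms. Deleting about $\sqrt m$ transitions is enough to cancel the sampling error, whatever the number of states. Those transitions make up a fraction $1/\sqrt m$ of the data. A certifier that draws $n\ll\sqrt m$ records from the empirical MDP is therefore unlikely to meet a deletion. It is also unlikely to draw any logged transition twice, so it behaves as it would on fresh data. Its output must then be a lower bound for every MDP in (3).

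## 4 Theoretical Analysis

We state the results here and prove them in Appendix A.

### 4.1 Deletion Matches Every Certifier with Quadratically More Data

**Theorem 4.1.** *Consider either data model, any instance $I$, and any fixed Markov policy $\pi$. Let $L$ and $t$ be as in Algorithm 1.*

*(a) For every $m$, we have $\Pr_I(L>J)\le\delta/2$.*

*(b) If $m\ge100\,k\,n^2\,t$, then with probability at least $1-\delta$,*
$$
\ell_n(I,\pi)\ \le\ L\ \le\ J(P,\pi).
$$

Counted in transitions, the condition reads $km\ge100(kn)^2t$ in both data models, with $t=O(\log(1/\delta)+\log\log(4km))$. The algorithm does not need to know $n$ or the competing certifier.

The comparison has no additive error, so it applies at every accuracy. It also covers policies that the data support only in part. On any instance, a method that gains more than Theorem 4.1 allows must violate (1) on some other instance.

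### 4.2 A Correct Model Attains the Quadratic Saving

We first show how to use a model without trusting it. In the episode model, let $d(z)$ be the probability that a record visits $z$, divided by $H$. A *guess* is an instance $I^\circ$. We write $d^\circ$ for its data distribution, $J^\circ$ for the return of $\pi$ in it, and $\rho^\circ(z)$ for the probability that a rollout of $\pi$ in it visits $z$.

**Proposition 4.2.** *Suppose there are $K<\infty$ state-action pairs, and let $I^\circ$ be a guess with $\rho^\circ\le C d^\circ$. Let $\varepsilon\in(0,1]$. In either data model there is a certifier with sample size*
$$
n=O\big(C^2H^2\sqrt K/\varepsilon^2\big)
$$
*that outputs $J^\circ-\varepsilon$ with probability at least $2/3$ when $I=I^\circ$.*

The certifier reweights the data by $\rho^\circ/d^\circ$ and tests whether the result looks like model rollouts. Its output exceeds $J$ with probability at most $1/9$. The larger of this output and $L$, with $\delta=1/3$, is therefore also a certifier. This gives an automatic choice between a model-based and a model-free estimate.

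The next theorem shows that the square root in Proposition 4.2 cannot be reached without the guess.

**Theorem 4.3.** *For every integer $S\ge2$, let $H=3+\lceil4\log S\rceil$. There are a state space of size $O(SH)$ with two actions, a policy $\pi$, and, in either data model, a family $\mathcal I$ of instances with the following properties.*

*(a) For some $n=O(\sqrt S\log^{4.5}S)$, every $I\in\mathcal I$ has $\ell_n(I,\pi)\ge1/2$.*

*(b) For every certifier $T$ with sample size $m\le S/4$, some $I\in\mathcal I$ has $\Pr_I(T>0)<1/2$.*

Thus a single certifier that matches $\ell_n$ on all of $\mathcal I$ needs $\Omega(n^2/\log^9 n)$ records. No algorithm can replace the exponent 2 in Theorem 4.1 by a smaller constant, even at the price of extra polynomial factors in $H$.

### 4.3 Policy Optimization Guarantees

A model can also suggest which policy to certify. For i.i.d. transitions, ordinary count-based pessimism [2, 3] makes up for this too. Let $\iota=\log(4m/\delta)$ and compute backward
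$$
\hat Q(z)=\max\Big\{0,\ \frac1{N_z}\sum_{i:z_i=z}\big(r_i+\hat V(s_i')\big)-H\sqrt{\frac{\iota}{2N_z}}\Big\},\qquad \hat V(s)=\max_a\hat Q(s,a). \tag{4}
$$
Here $\hat Q=0$ at unseen pairs and $\hat V(\bot)=0$. Let $\hat\pi$ be greedy for $\hat Q$.

**Theorem 4.4.** *There is a universal constant $c_0$ such that the following holds in the transition model. Let $\varepsilon\in(0,1]$, $\delta\in(0,1)$, and*
$$
m\ge c_0\,n^2H^5\varepsilon^{-3}\log(4H/\varepsilon)\,\iota .
$$
*Then on every instance $I$, with probability at least $1-\delta$,*
$$
J(P,\hat\pi)\ \ge\ \hat V(s_1)\ \ge\ \sup_{\pi\ \mathrm{Markov}}\ell_n(I,\pi)-\varepsilon .
$$

The comparator may be chosen with full knowledge of $I$, but it is fixed before its $n$ records are drawn. The theorem limits how much an always-valid method can gain over pointwise penalties, for example by being conservative only in expectation as COMBO is.

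**Remark 4.5.** Theorem 4.4 has no analogue for episodes. Let the first step lead uniformly to $S$ states. In each, one of two actions pays 1, the other pays 0, and a deterministic behavior policy takes the paying one. A method that is told this policy can certify a return of $0.9$ from $O(1)$ episodes, by counting rewarded episodes that agree with it. A learner that is not told it needs $\Omega(S)$ episodes to find a policy that good.

## 5 Related Work

**Conservative offline RL.** Besides COMBO [6], model-based guarantees have been derived from a model-error oracle [4, 5] and from a correctly specified model class [7, 8]. Such guarantees can exceed our limit because they need not hold on all instances. Yin and Wang [9] give instance-dependent bounds for tabular pessimism. Feng et al. [10] give finite-sample intervals under a function-class assumption.

The closest optimality results are those of Van Parys et al. [11] and Li, Kuhn and Sutter [12]. They identify least conservative estimators in a large-deviation limit for a fixed problem, in the second case an average-reward MDP. Our benchmark is nonasymptotic and lets the competitor depend on the instance.

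**Distribution-free inference and verification.** Resampling from a much larger sample is a known way to prove impossibility results, used by Barber [13]. Lee and Barber [14] show that an effective support size of $n^2$ is the threshold for informative distribution-free inference on a regression function. We adapt this device to Markov data and pair it with a valid estimator, which turns it into a comparison on every instance.

Verifying a supplied distribution by an identity test, as in Proposition 4.2, follows Chiesa and Gur [15]. Quadratic gaps between verifying and learning are known in PAC verification [16, 17], for worst-case sample complexity.

**Technical ingredients.** Lemma A.2 combines logarithmic smoothing [18, 19] with the martingale decomposition of the plug-in error [20]. Convexity in log-probabilities underlies the geometric programs for parametric MDPs in [21]. The reshuffling in Lemma A.1 is a form of Markov exchangeability [22], related to replay evaluators [23]. The family in Theorem 4.3 uses hidden labels in the manner of the lower bounds in [24, 25].

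## 6 Conclusion

For conservative evaluation of a fixed policy in episodic MDPs, an untrusted model reduces the required data at most quadratically, up to logarithms. Some instances nearly attain this. Larger gains require assumptions that give up validity on some instances.

Theorem 4.1 uses the layered structure, the possibility of halting, and validity for every $d$ or every Markov $\pi_\beta$. It does not cover certifiers that may rely on known logging probabilities, and we have not proved it for discounted MDPs. Proposition 4.2 guarantees a saving only when the guess is exact. We leave these extensions open, along with the question of whether the factor $H$ for episodes is necessary.

## Appendix A: Proofs from Section 4

Let $\mathcal D$ be a dataset of $m$ records from $I$, and put $N_s=\sum_aN_{(s,a)}$. Let $I^w$ be the instance with kernel $P^w$ and the empirical data-collection mechanism. For transitions, this mechanism is $\hat d(z)=N_z/m$. For episodes, it is $\hat\pi_\beta(a\mid s)=N_{(s,a)}/N_s$, defined arbitrarily at unseen states.

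Write $\hat I=I^{\mathbf 1}$. Expectations under $I^w$ refer to fresh records, with $\mathcal D$ held fixed.

A record of $\hat I$ can be generated by choosing indices of logged transitions. For transitions, choose one uniformly. For episodes, start at $s_1$ and at each state choose uniformly among the transitions logged out of that state. In both cases,
$$
\text{a record of }\hat I\text{ uses each logged transition with probability }1/m. \tag{5}
$$
For episodes this follows by induction on the layer. We have $N_{s_1}=m$. Every other state $s$ has exactly $N_s$ logged transitions into it, so it is reached with probability $N_s/m$.

### A.1 Two Lemmas and Their Proofs

**Lemma A.1 (Resampling).** *Let $n\le m$, and let $\varphi$ be a fixed $[0,1]$-valued function of $n$ records. With probability at least $1-\exp(-\lfloor m/n\rfloor/18)$ over $\mathcal D$,*
$$
\mathbb E_{\hat I}\,\varphi\ \ge\ \mathbb E_I\,\varphi-\frac16-\frac{kn^2}{2m}.
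$$
*With $k=1$, the same holds for i.i.d. records of any kind, with $\hat I$ their empirical law.*

*Proof.* **Step 1: Reshuffle the data.** For transitions, or generic i.i.d. records, permute the records uniformly at random.

For episodes, place $m$ numbered walkers at $s_1$ and proceed layer by layer. At each state $s$, assign the transitions logged out of $s$ to the walkers at $s$ by an independent uniform bijection. By induction, exactly $N_s$ walkers arrive at $s$, so this is possible.

The reshuffled records are i.i.d. from $I$. This is clear for a permutation. For episodes, condition on the data and the assignments before layer $h$. Since $\pi_\beta$ is Markov, the transitions logged out of layer $h$ are independent, and those out of $s$ all have the one-step law of $I$ at $s$. The bijections are independent of their values. Each walker therefore takes an independent step with the correct law.

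**Step 2: Concentration.** Let $U$ be the conditional expectation, given $\mathcal D$, of $\varphi$ on the first $n$ reshuffled records. Let $A$ be the average of $\varphi$ over $g=\lfloor m/n\rfloor$ disjoint groups of $n$ reshuffled records. Given $\mathcal D$, the reshuffled records are exchangeable, so $U=\mathbb E[A\mid\mathcal D]$.

By Step 1, $A$ averages $g$ independent $[0,1]$-valued variables with mean $\mathbb E_I\varphi$. Jensen's inequality and Hoeffding's lemma give, for $\lambda>0$,
$$
\mathbb E\, e^{\lambda(\mathbb E_I\varphi-U)}\le\mathbb E\, e^{\lambda(\mathbb E_I\varphi-A)}\le e^{\lambda^2/(8g)}.
$$
Hence $\Pr(U<\mathbb E_I\varphi-1/6)\le e^{-g/18}$.

**Step 3: Collisions.** Fix $\mathcal D$. The first $n$ reshuffled records choose logged indices without replacement, whereas $n$ independent records of $\hat I$ choose them with replacement. A choice with no repeated index is at least as likely under the first scheme. Indeed, $j$ specified distinct draws from a pool of size $N$ have probability $1/[N(N-1)\cdots(N-j+1)]$ under the first scheme and $N^{-j}$ under the second.

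The total variation distance between the schemes is thus at most the probability of a repeated index under the second. A single record never repeats an index, so by (5) this probability is at most
$$
\binom n2\frac{M}{m^2}\le\frac{kn^2}{2m}.
$$
Therefore $\mathbb E_{\hat I}\varphi\ge U-kn^2/(2m)$. ∎

For the second lemma, define
$$
c(w)=\sum_i(w_i-1-\log w_i),\qquad \Phi(\lambda)=\inf_{w\in(0,1]^M}\big\{\lambda(J_w-J)+c(w)\big\}.
$$

**Lemma A.2 (Exponential bound).** *We have $\mathbb E J_{\mathbf 1}\le J$, and $\mathbb E\, e^{\Phi(\lambda)}\le1$ for every $\lambda\ge0$.*

*Proof.* For episodes, let $\mathcal F_h$ be generated by everything logged before layer $h$ together with the pairs logged in layer $h$. For transitions, let it be generated by all logged pairs together with the outcomes in layers before $h$. In both cases, given $\mathcal F_h$, the outcomes in layer $h$ are independent with laws $P_{z_i}$.

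Put $X_i=r_i+V(s_i')\ge0$. Let $\rho_w(z)$ be the probability that $\pi$ visits $z$ under $P^w$. It depends only on the data and weights in layers before that of $z$. Telescoping the true value function along an episode of $P^w$ gives
$$
J_w-J=\sum_z\rho_w(z)\Big[\frac1{N_z}\sum_{i:z_i=z}w_iX_i-Q(z)\Big]\le\sum_i\frac{\rho_w(z_i)}{N_{z_i}}\big(w_iX_i-Q(z_i)\big). \tag{6}
$$
The inner average is read as $0$ at unseen pairs, and the inequality drops their nonpositive terms. For $w=\mathbf 1$, the terms of layer $h$ on the right have mean zero given $\mathcal F_h$. This proves the first claim.

For the second claim, choose weights one layer at a time, starting from the first:
$$
Y_i=\frac{\lambda\rho_w(z_i)X_i}{N_{z_i}},\qquad w_i=\frac1{1+Y_i}.
$$
For $i$ in layer $h$, the factor $\rho_w(z_i)/N_{z_i}$ is $\mathcal F_h$-measurable. So
$$
y_i:=\mathbb E[Y_i\mid\mathcal F_h]=\lambda\rho_w(z_i)Q(z_i)/N_{z_i}.
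$$
Our choice of weights gives $w_iY_i+w_i-1-\log w_i=\log(1+Y_i)$. Combining this with (6),
$$
e^{\Phi(\lambda)}\le\prod_i(1+Y_i)e^{-y_i}.
$$
Given $\mathcal F_h$, the factors of layer $h$ are independent, with means $(1+y_i)e^{-y_i}\le1$. Integrating out the layers from last to first completes the proof. ∎

### A.2 Proof of Theorem 4.1

**Part (a).** If $J=0$, then $J_{\mathbf 1}=0$ almost surely by Lemma A.2, and so $L=0$. Assume $J>0$.

*Step 1: If $L>J$, then $\Phi(\lambda)>t$ for some $\lambda>0$.* For $w\in(0,1]$ we have $w-1-\log w\ge(1-w)^2/2$. By Cauchy–Schwarz, $c(w)\le t$ therefore implies
$$
\sum_i\log(1/w_i)=c(w)+\sum_i(1-w_i)\le t+\sqrt{2Mt}\le\kappa .
$$
It follows that $L':=\min\{J_w:c(w)\le t\}\ge L>J$.

Both $J_w$ and $c(w)$ are convex in $x=\log(1/w)\in[0,\infty)^M$, and $c(\mathbf 1)=0<t$. By Slater's theorem there is $\alpha\ge0$ with
$$
L'=\inf_w\{J_w+\alpha(c(w)-t)\}.
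$$
We have $\alpha>0$, because $\inf_wJ_w=0<L'$. For $\lambda=1/\alpha$ we obtain $\Phi(\lambda)=\lambda(L'-J)+t>t$.

*Step 2: Locate $\lambda$.* By Markov's inequality, $J_{\mathbf 1}\le e^tJ$ except with probability $e^{-t}$. Work on this event, and suppose $\Phi(\lambda)>t$.

Taking $w=\mathbf 1$ in the definition of $\Phi$ gives $\lambda J\ge te^{-t}$. Next take all weights equal to $e^{-t}/2$. Then $J_w\le e^{-t}J_{\mathbf 1}/2\le J/2$ and $c(w)\le km(t+1)$, so
$$
0<\Phi(\lambda)\le-\lambda J/2+km(t+1).
$$
Since $t\ge15$, we conclude that $\lambda J\in[te^{-t},\,4kmt]$.

*Step 3: A union bound.* Put $\Lambda=\log(4km)\ge1$. Consider the deterministic grid
$$
\lambda_j=2^jte^{-t}/J,\qquad 0\le j\le\log_2(4kme^t).
$$
It has at most $1+2t+2\Lambda$ points, and one of them lies in $[\lambda/2,\lambda]$. The function $\Phi$ is concave with $\Phi(0)=0$, so $\Phi(\lambda_j)>t/2$ at that point. Lemma A.2 and Markov's inequality now give
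$$
\Pr(L>J)\le e^{-t}+(1+2t+2\Lambda)e^{-t/2}\le4\Lambda(1+t)e^{-t/2}\le16\Lambda e^{-t/4}=\delta/2 .
$$

**Part (b).** Fix $\ell<\ell_n(I,\pi)$ and a certifier $T$ with $\Pr_I(T\ge\ell)\ge2/3$. Let $\varphi$ be the probability that $T\ge\ell$, given its $n$ records. The conclusion of Lemma A.1 fails with probability at most $e^{-99t/18}\le\delta/2$. Suppose that it holds.

Take any $w$ feasible in (3). Couple a record of $I^w$ with a record of $\hat I$ by using the same indices until a deletion occurs. By (5), the two records differ with probability at most $\sum_i(1-w_i)/m\le\kappa/m$. Hence
$$
\Pr\nolimits_{I^w}(T\ge\ell)\ \ge\ \frac23-\frac16-\frac{kn^2}{2m}-\frac{n\kappa}m .
$$
The assumption $m\ge100kn^2t$ gives
$$
\frac{kn^2}{2m}\le\frac1{3000},\qquad \frac{n\kappa}{m}=\frac{nt}m+\sqrt{\frac{2kn^2t}{m}}\le0.01+0.142 .
$$
Thus $\Pr_{I^w}(T\ge\ell)>1/3$.

The certifier satisfies (1) on every instance, including $I^w$. This forces $J_w\ge\ell$. Since $w$ was arbitrary, $L\ge\ell$.

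We have shown that $\Pr(L\ge\ell)\ge1-\delta/2$ for every $\ell<\ell_n(I,\pi)$. Let $\ell$ increase to $\ell_n(I,\pi)$ and combine with part (a). ∎

### A.3 Proof of Proposition 4.2

We use the following identity-testing bound [26]. Let $p$ be a known distribution on $K'$ symbols and let $\eta\in(0,1)$. Then $O(\sqrt{K'}/\eta^2)$ samples from an unknown $p'$ suffice to distinguish $p'=p$ from $\|p'-p\|_1>\eta$, with error probability at most $1/3$ in each case. A constant number of repetitions reduces the error to $1/9$.

**The certifier.** In the episode model, first replace each record by its step in a uniformly random layer, and discard the record if it ended earlier. In either model, we now see a transition at $z$ with probability $d(z)$.

Keep that transition with probability $\rho^\circ(z)/(Cd^\circ(z))$, where $0/0=0$. From a kept transition form three symbols: $z$, $s'$, and a Bernoulli variable with mean $r$. For a discarded record, set all three symbols to $*$.

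Each symbol has an alphabet of size at most $K+2$. Test each of the three laws against its law under $I^\circ$, with $\eta=\varepsilon/(3CH)$. Output $J^\circ-\varepsilon$ if all three tests accept, and $0$ otherwise. The sample size is as claimed, and under $I^\circ$ all tests accept with probability at least $2/3$.

**Validity.** Let $I$ be arbitrary. If one of the three laws is more than $\eta$ from its target in $\ell_1$, the output is $0$ with probability at least $8/9$.

Otherwise, set $q(z)=d(z)\rho^\circ(z)/d^\circ(z)$. Let $\bar r(z)$ be the true mean reward, and write $(qP)(s)=\sum_zq(z)P_z(s'=s)$. Closeness of the three laws gives
$$
\|q-\rho^\circ\|_1\le C\eta,\qquad\|qP-\rho^\circ P^\circ\|_1\le C\eta,\qquad|\langle q,\bar r\rangle-J^\circ|\le C\eta .
$$
The Bellman equation in $I$ and the flow equation in $I^\circ$ give, respectively,
$$
\langle q,\bar r\rangle=\langle q,Q\rangle-\langle qP,V\rangle,\qquad \langle\rho^\circ,Q\rangle-\langle\rho^\circ P^\circ,V\rangle=V(s_1)=J .
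$$
Since $0\le Q,V\le H$, we get $|J-J^\circ|\le(2H+1)C\eta\le\varepsilon$. Both possible outputs are then at most $J$. ∎

### A.4 Proof of Theorem 4.3

**The instances.** Each layer $h\in\{2,\dots,H\}$ has states $(u,b)\in[S]\times\{\pm1\}$. Given signs $\sigma_h(u)\in\{\pm1\}$, the *label* of such a state is $b\,\sigma_h(u)$. The two actions are *keep* and *mix*. For $\theta\in\{\pm1\}$, define $I_{\sigma,\theta}$ as follows.

- At $s_1$, *keep* leads to a uniform state with label $\theta$, and *mix* leads to a uniform state with label $-\theta$.
- In layers $2,\dots,H-1$, *keep* leads to a uniform next state with the same label, and *mix* leads to a uniform next state.
- In layer $H$, either action pays $1$ if the label is $+1$. All other rewards are $0$.

The behavior policy is uniform. In the transition model, $d$ is the law of a uniformly chosen step of a behavior episode. The target policy $\pi$ always plays *keep*, so its return is $1$ if $\theta=+1$ and $0$ if $\theta=-1$. Let $\mathcal I=\{I_{\sigma,+1}\}_\sigma$.

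**Part (a).** Under the behavior policy, the state is uniform in every layer after the first. Thus $d(z)=1/(4SH)$ in those layers, and $d(z)=1/(2H)$ at $s_1$. The policy $\pi$ visits each pair after the first layer with probability at most $1/S$. Apply Proposition 4.2 with $I^\circ=I$, $C=4H$, $K\le4SH$ and $\varepsilon=1/2$. This gives $n=O(H^{4.5}\sqrt S)$.

**Part (b).** Draw $\sigma$ uniformly, and let $\mathbb P_\theta$ be the resulting law of $m$ records. We show that $\mathbb P_{+1}$ and $\mathbb P_{-1}$ are within $1/8$ in total variation.

Call the layers, indices $u$ and actions in the data its *skeleton*. Its law does not depend on $(\sigma,\theta)$. Given the layers, all indices and actions are independent and uniform. Form a graph on the vertices $(h,u)$, with one edge for each logged *keep* step out of layers $2,\dots,H-1$. Let $E$ be the event that this graph connects layer $2$ to layer $H$.

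*Step 1: Outside $E$, the two laws agree.* Given the skeleton, the rest of the data depends on $(\sigma,\theta)$ only through three kinds of quantity:

- the products $\theta\sigma_2(u)$;
- the products $\sigma_h(u)\sigma_{h+1}(u')$ along edges;
- the signs $\sigma_H(u)$.

Suppose $E$ fails. Flip $\theta$, and flip $\sigma$ on every connected component that meets layer 2. None of these quantities changes, and the flip preserves the uniform law of $\sigma$. So $\mathbb P_{+1}$ and $\mathbb P_{-1}$ agree conditionally on any skeleton outside $E$.

*Step 2: $\Pr(E)\le1/8$.* On $E$ there is a self-avoiding path with $H-2$ edges that starts in layer 2. We take a union bound over the sequences of oriented logged steps that could form such a path.

The first edge has at most $m$ choices, each present with probability at most $1/2$. Each later edge is of one of two types.

- It continues the same episode in the same direction. There is at most one choice, present with probability $1/2$. This type does not occur in the transition model.
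- It belongs to a different record from the preceding edge. There are at most $2m$ oriented choices. Each needs a *keep* action and a matching index, which has probability at most $1/(2S)$.

A self-avoiding path uses distinct steps, and different junctions involve different logged state visits. We count only sequences with this property, and for them the listed probabilities multiply. Since $m\le S/4$,
$$
\Pr(E)\le\frac m2\Big(\frac12+\frac mS\Big)^{H-3}\le\frac S8\Big(\frac34\Big)^{4\log S}\le\frac18 .
$$

*Step 3: Conclusion.* By (1), every certifier has $\mathbb P_{-1}(T>0)\le1/3$. Hence $\mathbb P_{+1}(T>0)\le1/3+1/8<1/2$. This is an average over $\sigma$, so the same bound holds on some $I_{\sigma,+1}$. ∎

### A.5 Proof of Theorem 4.4

Set
$$
B=\lceil18\log(4H/\varepsilon)\rceil\ge25,\qquad m_0=Bn^2,\qquad \tau=\frac{\varepsilon}{4Hm_0}.
$$
Call a pair *rare* if $d(z)<\tau$. Let $J_\tau(\pi)$ be the return of $\pi$ when every rare pair is made to halt.

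**Step 1: Little reward can be certified beyond rare pairs.** We claim that every Markov policy $\pi$ satisfies
$$
\ell_n(I,\pi)\le J_\tau(\pi)+\varepsilon/2. \tag{7}
$$
We may assume $\ell_n(I,\pi)>0$. Take $0\le\ell<\ell_n(I,\pi)$ and a certifier $T$ with $\Pr_I(T\ge\ell)\ge2/3$. Let $\varphi(z_1,\dots,z_n)$ be the probability that $T\ge\ell$ when the outcomes at these pairs are drawn from $P$.

Draw $m_0$ auxiliary pairs from $d$, with empirical law $\hat d$ and support $G$. Let $P^G$ equal $P$ on $G$ and halt elsewhere. On the instance $(P^G,\hat d)$, the probability that $T\ge\ell$ is $\mathbb E_{\hat d}\,\varphi$.

Apply Lemma A.1 with pairs as records. Except with probability $e^{-B/18}\le\varepsilon/(4H)$,
$$
\mathbb E_{\hat d}\,\varphi\ge\frac23-\frac16-\frac1{2B}>\frac13 .
$$
On this event, (1) gives $J(P^G,\pi)\ge\ell$. Since $\ell\le H$, it follows that $\mathbb E\,J(P^G,\pi)\ge\ell-\varepsilon/4$.

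Now run $\pi$ in $P$, independently of $G$. Rewards from its first rare pair onward count toward $J(P^G,\pi)$ only if that pair lies in $G$. This has probability at most $m_0\tau$. Therefore
$$
\mathbb E\,J(P^G,\pi)\le J_\tau(\pi)+Hm_0\tau=J_\tau(\pi)+\varepsilon/4 .
$$
The two bounds prove (7).

**Step 2: The other pairs are well sampled.** For $c_0$ large enough, the assumption on $m$ gives $m\tau\ge16H^4\iota/\varepsilon^2$. At most $1/\tau\le m$ pairs are not rare. By a Chernoff bound, all of them have $N_z\ge m\tau/2$, except with probability $me^{-m\tau/8}\le\delta/2$. Their penalties in (4) are then at most $\varepsilon/(4H)$.

**Step 3: Pessimism.** Condition on all logged pairs. The outcomes at a pair $z$ are independent of $\hat V$ on the next layer, and $r+\hat V(s')\in[0,H]$. Apply Hoeffding's inequality with a union bound over the at most $m$ seen pairs. Except with probability $2me^{-\iota}=\delta/2$, every empirical average in (4) lies within its penalty of $\mathbb E_{P_z}[r+\hat V(s')]$.

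On this event, $\hat Q(z)\le\mathbb E_{P_z}[r+\hat V(s')]$ for all $z$. Backward induction gives $\hat V(s_1)\le J(P,\hat\pi)$.

If the event of Step 2 also holds, then
$$
\hat Q(z)\ge\mathbb E_{P_z}[r+\hat V(s')]-\frac{\varepsilon}{2H}
$$
at every pair that is not rare, while $\hat Q\ge0$ at rare pairs. A second backward induction gives $\hat V(s_1)\ge J_\tau(\pi)-\varepsilon/2$ for all Markov $\pi$ simultaneously. Together with (7), this proves the theorem. ∎
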